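# Removal Feedback in Age-Structured Branching Populations: Genealogical Delay and the Limits of Equilibrium Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feedback placement of the Yaglom equilibrium of an age-structured branching population. The population may be subcritical or supercritical, and has bounded hazards, finite offspring variance and a Malthusian parameter. The input is an age-independent removal rate added to a fixed removal profile. Starting from a Yaglom equilibrium, the extinction hazard equals the conditional mean of the Malthusian decay rate in force at the time of the most recent common ancestor. The plant is therefore a delay system, and its genealogy is the delay. We deduce that projected integral feedback converges globally for *every* gain when the target decay rate exceeds half the maximal killing rate at the target, and for every feasible target when the gain is below an explicit bound. In both cases the loop can be closed through an $N$-particle Fleming–Viot estimator, with an asymptotic error polynomially small in $N$. The constant one half is optimal. Below it we exhibit populations with rare broods of size $n$ whose open-loop mixing rate does not depend on $n$, yet whose loop is unstable for all gains above $C/\log n$. For these populations every removal policy incurs a tracking error at least of order $\log n$ after a change of target.

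**Keywords:** Age-structured populations, equilibrium placement, fundamental limitations, integral control, non-minimum phase systems, quasi-stationary distributions.

## I. Introduction

A branching population under sufficient removal dies out, and its law given survival settles at the Yaglom limit. Arezki and Zemouche [1] proposed to place this equilibrium by feedback. Their controller integrates the difference between a target decay rate and a Fleming–Viot estimate of the current one. The estimator was constructed in [2].

The analysis in [1] replaces the plant by its static input–output map and treats the estimation error as an external signal. It is argued there that this requires a gain small compared with the open-loop mixing rate. The stability of the dynamic loop is left open, as is the control of supercritical populations. We address both questions for an age-independent feedback channel. The gain is limited by the depth of the genealogy, which the mixing rate does not control, and there is a sharp threshold on the target above which the gain is not limited at all.

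Three bodies of work are close to ours. The first is integral control. Low-gain theorems cover stable nonlinear systems [3] and linear population models [4], and output feedback for the age-structured chemostat is treated in [5]. They do not concern conditioned laws. Quasi-stationary distributions enter the state-feedback problem of [6]. The obstruction we find is of the right-half-plane-zero type [7].

The second is the genealogy of branching processes. Coalescence times under quasi-stationarity are computed in [8]. In [9, Thm. 4.1], Russo's formula expresses the derivative of a percolation probability on a tree through the depth of the first branch point. We combine that pivotal argument with a shift of time.

The third is particle approximation. The bounds of [2], [10], [11], and the recent time-uniform $N^{-1/2}$ bounds of [12], concern fixed dynamics. Here the particles steer their own dynamics, possibly through a supercritical range.

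The paper has four results. Theorem 1 gives the exact nonlinear input–output law of the conditioned plant. Theorem 2 proves global exponential placement, for every gain above the threshold and for explicit small gains otherwise. Theorem 3 shows that the threshold and the order of the gain bound are optimal over the class of plants, and gives a limitation valid for all controllers. Theorem 4 proves placement when the particle system is the sensor.

## II. Preliminaries and problem formulation

### A. Measure-valued plant model

An individual of age $a$ dies at rate $\mu(a)$ and is replaced by $\xi$ newborns. The law $(p_j)$ of $\xi$ has generating function $h$ and mean $m$. The individual is also removed, without offspring, at rate
$$u(t,a)=u_0(a)+c(t).$$
The profile $u_0$ is fixed. The input $c$ is measurable and, unless stated otherwise, takes values in $[0,c_1]$. For exponential lifetimes and $u_0=0$, this is the proportional actuator of [1] up to a scale factor.

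Let $\eta_t=\sum_i\delta_{a_i(t)}$ be the age configuration, $Z_t$ its size, $\tau$ the extinction time, and $E$ the set of non-empty finite configurations. The generator is
$$\mathcal L_c=\mathcal L_0+cR,\qquad RF(\eta)=\sum_i\,[F(\eta-\delta_{a_i})-F(\eta)].$$
The killing rate is $\kappa_c(\eta)=(p_0\mu(a)+u_0(a)+c)\mathbf 1_{\{\eta=\delta_a\}}$. Put
$$d=\sup_a\,(p_0\mu+u_0),\qquad w=d+c=\|\kappa_c\|_\infty,\qquad w_1=d+c_1 .$$
The state is the law $\varrho_t$ of $\eta_t$ given $\tau>t$. With $S(t)=\mathbb P(\tau>t)$, the output is the extinction hazard
$$y(t)=\varrho_t(\kappa_{c(t)})=-\dot S(t)/S(t).$$

We write $q_{s,t}(a)$ for the probability that an individual aged $a$ at time $s$ has a descendant alive at time $t$, counting itself. The number of individuals at time $s$ with such a descendant is $K_{s,t}$. It is non-decreasing in $s$. Distances between laws are $\|\varrho-\varrho'\|=\sup_{0\le F\le1}|\varrho(F)-\varrho'(F)|$.

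### B. Standing assumptions and open-loop estimates

The following hold throughout.

- **(A1)** $\mu$ and $u_0\ge0$ are bounded and continuous, $\mu>0$ on $(0,\infty)$, and $\liminf_{a\to\infty}\mu(a)>0$.
- **(A2)** $m>0$ and $h''(1)<\infty$.
- **(A3)** The equation $m\int_0^\infty e^{\lambda a}\mu(a)e^{-\int_0^a(\mu+u_0)}da=1$ has a real root $\lambda_0<\liminf_{a\to\infty}(\mu+u_0)$.

Condition (A3) is automatic for critical and supercritical plants, where $\lambda_0\le0$. It also holds under the hypotheses of [1] when $u_0=0$. The Malthusian decay rate under a constant input is $\lambda(c)=\lambda_0+c$.

The reproductive value
$$v(a)\propto\int_a^\infty\mu(r)e^{-\int_a^r(\mu+u_0-\lambda_0)}dr$$
is bounded above and away from zero. It solves $v'+m\mu v(0)-(\mu+u_0)v=-\lambda_0v$. Normalise it by $\inf v=1$, and set
$$\chi=\sup v,\qquad b=h''(1)\sup\mu,\qquad B(\lambda)=\chi+b\chi^2/\lambda,$$
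$$W(\eta)=\langle\eta,v\rangle,\qquad Q(\varrho)=\frac{\varrho(W^2)}{\varrho(W)},\qquad D_{s,t}=e^{-\int_s^t\lambda(c(r))dr}.$$
Note that $1\le\varrho(W)\le Q(\varrho)$. All initial laws satisfy $Q(\varrho_0)<\infty$.

Constants $C$ and $\gamma>0$ may change from line to line. They may depend on the plant and on the fixed design parameters, but never on the initial condition, the input or $N$.

**Lemma 1.**

(i) For all inputs $c,c'$,
$$Q(\varrho_t)\le D_{0,t}Q(\varrho_0)+\chi+b\chi^2\int_0^tD_{r,t}\,dr,\tag{1}$$
$$\|\varrho_t^c-\varrho_t^{c'}\|\le CQ(\varrho_0)e^{Ct}\int_0^t|c-c'|.\tag{2}$$

(ii) Suppose $\lambda(c(t))\ge\underline\lambda>0$ for all $t$, and let $B=B(\underline\lambda)$. Then $vD_{s,t}/B\le q_{s,t}\le vD_{s,t}$. Two initial laws driven by this input satisfy
$$\|\varrho_t-\varrho_t'\|\le C\,(Q(\varrho_0)+Q(\varrho_0'))\,e^{-\gamma t}.\tag{3}$$

(iii) For a constant input with $\lambda(c)>0$, $\varrho_t$ converges to a quasi-stationary law $\nu_c$ that does not depend on $\varrho_0$. Its decay rate is $\lambda(c)$, and $Q(\nu_c)\le B(\lambda(c))$.

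(iv) If $\varrho_0=\nu_{c(0)}$ in (ii), then $Q(\varrho_t)\le B$ and
$$\mathbb P(K_{s,t}\ge2\mid\tau>t)\le B^2e^{-\underline\lambda(t-s)}.\tag{4}$$

*Proof.* (i) Start from one individual aged $a$ at time $s$. Then $\mathbb EW(\eta_t)=v(a)D_{s,t}$. Sorting pairs of descendants by the time $r$ at which their lines separate gives
$$\begin{aligned}\mathbb EW(\eta_t)^2&=\mathbb E\langle\eta_t,v^2\rangle+h''(1)v(0)^2\int_s^t\mathbb E\langle\eta_r,\mu\rangle D_{r,t}^2\,dr\\&\le v(a)D_{s,t}\Big(\chi+b\chi^2\int_s^tD_{r,t}\,dr\Big).\end{aligned}$$
Summing over independent families proves (1).

For (2), couple the removal clocks. The two populations separate before time $t$ with probability at most $\varrho_0(W)e^{|\lambda_0|t}\int_0^t|c-c'|$. Both survival probabilities are at least $e^{-w_1t}$.

(ii) The bounds on $q$ follow from these two moments, by Markov's inequality and the Cauchy–Schwarz inequality.

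For any bounded $f$,
$$\mathbb E_\eta\langle\eta_s,f\rangle=D_{0,s}\langle\eta,v\widehat M_s(f/v)\rangle,$$
where $\widehat M$ is the semigroup of an age that is reset to zero at rate $\widehat\mu=m\mu v(0)/v$. This rate is bounded, and is bounded away from zero on $[1,\infty)$. Considering paths with a single reset in $[1,2]$ shows that $\widehat M_2(a,\cdot)$ dominates a fixed multiple of Lebesgue measure on $[0,1]$. By Doeblin's theorem, as in [13], there are a probability $\alpha$ and $\gamma_0>0$ such that
$$\|\widehat M_sf-\alpha(f)\|_\infty\le Ce^{-\gamma_0s}\|f\|_\infty.$$

Let $0\le F\le1$ with $F(0)=0$, and put $f(a)=\mathbb E_{s,\delta_a}F(\eta_t)\le v(a)D_{s,t}$. The variable $F(\eta_t)$ differs by at most $K_{s,t}(K_{s,t}-1)$ from the sum of the values of $F$ on the families founded at time $s$. Moreover,
$$\mathbb E[K_{s,t}(K_{s,t}-1)]\le \mathbb E[W(\eta_s)^2]D_{s,t}^2=\varrho_0(W)D_{0,t}\,Q(\varrho_s)D_{s,t}.\tag{5}$$
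Hence
$$\frac{\mathbb EF(\eta_t)}{\varrho_0(W)D_{0,t}}=\frac{\alpha(f/v)}{D_{s,t}}+O\big(e^{-\gamma_0s}+Q(\varrho_s)D_{s,t}\big).$$
The main term does not involve $\varrho_0$, and it is at least $1/B$ for $F=\mathbf 1_E$. Divide the formula for $F$ by the one for $\mathbf 1_E$, take $s=t/2$, and use (1). This gives (3) with $\gamma=\frac12\min(\gamma_0,\underline\lambda)$.

(iii) By (1) and (3), $(\varrho_t)$ is Cauchy and its limit does not depend on $\varrho_0$. The conditioned flow is continuous in total variation, so the limit is quasi-stationary. Since $\varrho_t(W^2)\le Q(\varrho_t)^2$ is bounded, $\varrho_t(W)\to\nu_c(W)$. Fatou's lemma and (1) then bound $Q(\nu_c)$. The formula for $\mathbb EW(\eta_t)$ identifies the decay rate.

(iv) Prefix the input by an arbitrarily long period at level $c(0)$. Then (1) gives $Q(\varrho_t)\le B$. Finally, divide (5) by $S(t)=\varrho_0(W)D_{0,t}/\varrho_t(W)$. ∎

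### C. Control problem

Fix a target $\lambda^\star>0$ such that $c^\star=\lambda^\star-\lambda_0$ lies in $(0,c_1)$. We call such a target feasible. Write $\nu^\star=\nu_{c^\star}$ and $w^\star=d+c^\star$. Since $\lambda^\star=\nu^\star(\kappa_{c^\star})\le w^\star$, the number
$$\beta:=d-\lambda_0=w^\star-\lambda^\star$$
is non-negative. Combining (2) and (3) gives, for every input and $0\le L\le t$,
$$\|\varrho_t-\nu^\star\|\le CQ(\varrho_{t-L})\Big(e^{-\gamma L}+e^{CL}\int_{t-L}^t|c-c^\star|\Big).\tag{6}$$

We study the projected integral law of [1], now driven by the dynamic output:
$$\dot c=k\,\Pi_{[0,c_1]}\big(c,\lambda^\star-y(t)\big),\qquad k>0.\tag{7}$$
The projection cancels a velocity pointing out of $[0,c_1]$. By (2), the map $c\mapsto y$ is causal and Lipschitz on bounded time intervals. Picard iteration therefore gives a unique global solution. We call (7) the *ideal loop*.

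Transients are measured by
$$J=\sup_{0\le s\le t}\Big|\int_s^t(y-\lambda^\star)\Big|.$$
Thus $e^J$ is the largest factor by which a conditional survival probability departs from its target value.

## III. Main results: the genealogical delay and global placement

On $\{\tau>t\}$ define
$$\sigma_t=\sup\{s\le t:K_{s,t}=1\},\qquad\sup\emptyset=0.$$
This is the last time at which the population alive at $t$ has a single ancestor. Let $\pi_t$ be its law given $\tau>t$, and let $g_t(s)=\mathbb P(K_{s,t}=1\mid\tau>t)$.

**Theorem 1 (Delay formula).** Let $c$ be Lipschitz, with $\lambda(c(0))>0$, and let $\varrho_0=\nu_{c(0)}$. Then
$$y(t)=\mathbb E\big[\lambda(c(\sigma_t))\mid\tau>t\big]=\lambda(c(0))+\int_0^t\dot c(s)g_t(s)\,ds.\tag{8}$$
Moreover, $\pi_t':=w(\cdot)\pi_t-y(t)\delta_t$ is a non-negative measure of mass $\beta$. If $w>0$ and $x:=1/w-1/w^\star$, then
$$\frac{\lambda^\star-y(t)}{w(t)}=\lambda^\star x(t)+\int x\,d\pi_t'.\tag{9}$$

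*Proof.* Fix $t$. Let $F_s(\eta)=1-\prod_i(1-q_{s,t}(a_i))$ be the survival probability under $c$. Then
$$-RF_s(\eta)=\sum_iq_{s,t}(a_i)\prod_{j\ne i}(1-q_{s,t}(a_j))=\mathbb P^c(K_{s,t}=1\mid\eta_s=\eta).$$
Under another input $c'$, the bounded process $F_s(\eta_s)$ has drift $(c'-c)(s)RF_s(\eta_s)$. We obtain the Russo formula
$$S^{c'}(t)-S^c(t)=\int_0^t(c'-c)(s)\,\mathbb E^{c'}[RF_s(\eta_s)]\,ds.$$
Choose the delayed input $c'(s)=c((s-\varepsilon)^+)$. By quasi-stationarity,
$$S^{c'}(t)=e^{-\lambda(c(0))\varepsilon}S^c(t-\varepsilon).$$
Divide the Russo formula by $\varepsilon$ and let $\varepsilon\downarrow0$. The left side tends to $(y(t)-\lambda(c(0)))S^c(t)$, because $y$ is continuous. On the right, $(c'-c)/\varepsilon\to-\dot c$ boundedly and almost everywhere, and the law of $\eta_s$ converges in total variation. The right side therefore tends to $S^c(t)\int_0^t\dot c\,g_t$. Since $g_t(s)=\pi_t((s,t])$ for almost every $s$, both forms of (8) follow.

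If $Z_t=1$ then $\sigma_t=t$. Hence
$$y(t)\le w(t)\varrho_t(Z=1)\le w(t)\pi_t(\{t\}),$$
so $\pi_t'\ge0$. As $\lambda(c)=w-\beta$, formula (8) says that $\pi_t'$ has mass $\beta$. By definition, $\int w^{-1}d\pi_t'=1-y(t)/w(t)$. Subtracting $\beta/w^\star=1-\lambda^\star/w^\star$ gives (9). ∎

**Remark 1.** At the equilibrium $\nu^\star$ one has $g_t(s)=g(t-s)$, where $g$ is the distribution function of the age $T$ of the most recent common ancestor. The linearised plant thus has step response $g$ and transfer function $\mathbb Ee^{-sT}$.

In (9), the present has weight $\lambda^\star$ and the delayed term has weight $\beta$, whatever the input. This comparison is the source of condition (I) below.

**Theorem 2 (Global placement).** Let $\lambda^\star$ be feasible, and assume one of the following.

- **(I)** $\lambda^\star>\frac12\|\kappa_{c^\star}\|_\infty$, equivalently $\lambda^\star>\beta$, and $k>0$ is arbitrary.
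- **(II)** $k<\dfrac{\lambda^\star}{2+4\log B(\lambda^\star/2)}$.

Then every solution of (7) satisfies
$$|c(t)-c^\star|+\|\varrho_t-\nu^\star\|\le CQ(\varrho_0)e^{-\gamma t}.\tag{10}$$
Moreover, $\lambda(c(t))\ge\underline\lambda>0$ for $t\ge T_0$, where $\underline\lambda$ and $T_0$ do not depend on the initial condition.

No assumption is made on the sign of $\lambda_0$.

*Proof. Step 1: the loop becomes subcritical.* Assume (I). We have $y\le w$, and the upper constraint is inactive while $w<\lambda^\star$. In that range $\dot w\ge k(\lambda^\star-w)$, so $(\lambda^\star-w(t))^+\le\lambda^\star e^{-kt}$. Since $\lambda(c)=w-\beta$, we may take $\underline\lambda=(\lambda^\star-\beta)/2$.

Assume (II), and put $\underline\lambda=\lambda^\star/2$ and $B=B(\underline\lambda)$. Suppose $\lambda(c)\le\frac34\lambda^\star$ on $[s,t]$. Survival decreases with removal. Comparing with the constant input of decay rate $\frac34\lambda^\star$ and using Lemma 1(ii) gives
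$$e^{-\int_s^ty}\ge\inf_aq_{s,t}(a)\ge B^{-1}e^{-\frac34\lambda^\star(t-s)}.$$
The upper constraint is inactive on $[s,t]$, so
$$c(t)-c(s)\ge k\big(\tfrac14\lambda^\star(t-s)-\log B\big).$$
It follows that $\lambda(c)\ge\frac34\lambda^\star$ at some time before $T_0=4(c_1/k+\log B)/\lambda^\star$. Apply the same inequality from the start of any later excursion below this level. It gives $\lambda(c)\ge\frac34\lambda^\star-k\log B\ge\underline\lambda$ at all later times.

*Step 2: reduction to Theorem 1.* By (1), $Q(\varrho_t)\le CQ(\varrho_0)$ for all $t$. Move the time origin to $T_0$. Drive a second copy of the plant, started from $\nu_{c(0)}$, by the same input. Let $\tilde y,\pi_t,\pi_t',g_t$ refer to this copy. By (3),
$$y=\tilde y+r,\qquad|r(t)|\le CQ(\varrho_0)e^{-\gamma_1t}$$
for some $\gamma_1>0$.

For $0\le\gamma<\min(\gamma_1,\underline\lambda)$ and $B=B(\underline\lambda)$, define
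$$|f|_T=\sup_{t\le T}e^{\gamma t}|f(t)|,\qquad\Theta_\gamma=\int_0^\infty e^{\gamma s}\min(1,B^2e^{-\underline\lambda s})\,ds.$$
Then $\Theta_0=(1+2\log B)/\underline\lambda$. By (4),
$$\int_0^te^{\gamma(t-s)}(1-g_t(s))\,ds\le\Theta_\gamma,\qquad\int(e^{\gamma(t-s)}-1)\,\pi_t(ds)\le\gamma\Theta_\gamma.\tag{11}$$
Put $e=c-c^\star$. The projection only cancels velocities that would increase $|e|$. Hence, almost everywhere,
$$\tfrac{d}{dt}|e|\le k\operatorname{sgn}(e)(\lambda^\star-y),\qquad|\dot e|\le k|\lambda^\star-y|.\tag{12}$$
The next two steps are weighted maximum principles of Halanay type [14].

*Step 3: case (I).* Here $\underline\lambda\le w\le w_1$, so $|x|$ and $|e|$ are comparable, and $x$ and $e$ have opposite signs. From (9) and (12),
$$\tfrac{d}{dt}|x|\le\frac kw\Big(-\lambda^\star|x|+\int|x|\,d\pi_t'+\frac{|r|}{w}\Big).\tag{13}$$
By (11), the integral is at most $(\beta+\gamma w_1\Theta_\gamma)e^{-\gamma t}|x|_T$ for $t\le T$. Take $\gamma<k\lambda^\star/w_1$. Then $e^{\gamma t}|x(t)|$ decreases whenever it exceeds the second entry of the following maximum, and so
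$$|x|_T\le\max\Big\{|x(0)|,\ \frac{(\beta+\gamma w_1\Theta_\gamma)|x|_T+|r|_T/\underline\lambda}{\lambda^\star-\gamma w_1/k}\Big\}.$$
Because $\beta<\lambda^\star$, the coefficient of $|x|_T$ is below one for small $\gamma>0$. Hence $|e|_T\le CQ(\varrho_0)$ uniformly in $T$.

*Step 4: case (II).* By (8),
$$\tilde y(t)-\lambda^\star=\int e\,d\pi_t=e(t)-\int_0^t\dot e(s)(1-g_t(s))\,ds.$$
Insert the first form in the second inequality of (12), and the second form in the first inequality. For $\gamma<k$, (11) gives
$$|\dot e|_T\le k(1+\gamma\Theta_\gamma)|e|_T+k|r|_T,$$
$$|e|_T\le|e(0)|+\frac{k}{k-\gamma}\big(\Theta_\gamma|\dot e|_T+|r|_T\big).$$
Condition (II) says exactly that $k\Theta_0<1$. For small $\gamma>0$ we again obtain $|e|_T\le CQ(\varrho_0)$.

*Step 5: the state.* Return to the original time origin. Apply (6) with $L=\varepsilon t$ and $\varepsilon$ small. This gives $\|\varrho_t-\nu^\star\|\le CQ(\varrho_0)^2e^{-\gamma t}$. The left side is at most one, so we may take the square root of the right side. ∎

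Above the threshold, high gain also removes the transient.

**Corollary 1 (Tracking).** Assume (I). Start (7) from $(\nu_{c_0},c_0)$, where $\lambda(c_0)>0$ and $w_0=d+c_0$ satisfies
$$|1/w_0-1/w^\star|<\min\{1/d-1/w^\star,\ 1/w^\star-1/w_1\},$$
with $1/0=\infty$. Then $J\le c_1/k$.

*Proof.* Step 1 gives $w\ge\min(w_0,\lambda^\star)>0$. Theorem 1 applies from time zero, so (13) holds with $r=0$. Hence $|x(t)|\le|x(0)|$, and $c$ stays in $(0,c_1)$. The projection is never active, so $k\int_s^t(\lambda^\star-y)=c(t)-c(s)$. ∎

## IV. Below the threshold: fundamental limits of feedback

Fix numbers with
$$d>\beta>\lambda^\star>d-\beta,$$
together with $c_1>\lambda^\star-(d-\beta)$ and a constant hazard $\mu>2d+c_1$. Let $\Sigma_n$ be the plant with $u_0=0$ and
$$p_0=\frac d\mu,\qquad p_{n+1}=\frac{\beta}{n\mu},\qquad p_1=1-p_0-p_{n+1}.$$
Each individual dies childless at rate $d$, and adds $n$ individuals at rate $\beta/n$. Thus $\lambda_0=d-\beta$, in agreement with our notation. The ratio $\lambda^\star/\|\kappa_{c^\star}\|_\infty=\lambda^\star/(\lambda^\star+\beta)$ can be given any value in $(0,\frac12)$.

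These plants satisfy hypotheses (H1)–(H6) of [1], and the whole range $[0,c_1]$ is certifiable in the sense of that paper. They all have the same mean semigroup. In particular, the rate $\gamma$ in (3) does not depend on $n$.

**Theorem 3 (Fundamental limits).** There are $C$ and $n_0$, depending only on $d,\beta,\lambda^\star$, such that the following holds for $\Sigma_n$ with $n\ge n_0$.

(i) Start from $\nu_{c_0}$ with $c_0\in[0,c_1]$, and put $\Delta=|1/(d+c_0)-1/w^\star|$. Every locally bounded measurable input $c\ge0$ satisfies
$$J\ge(\beta-\lambda^\star)\Delta\log n-C,\qquad\int_0^\infty|y-\lambda^\star|\,dt\ge\beta\Delta\log n-C.\tag{14}$$
The constant input $c^\star$ attains the second bound up to an additive constant.

(ii) The transfer function $\mathbb Ee^{-sT}$ has a zero with positive real part.

(iii) If $k\le1/(C\log n)$, the loop (7) converges globally. If $k\ge C/\log n$, it is unstable. More precisely, there is $\varepsilon=\varepsilon(n,k)>0$ such that every solution started from $(\nu_{c_0},c_0)$ with $c_0\ne c^\star$ has $\sup_t|c(t)-c^\star|>\varepsilon$.

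*Proof.* Put $\ell=\log n$. In Steps 1–3, $O(1)$ terms are bounded in terms of $d,\beta,\lambda^\star$ only.

*Step 1: the survival equation.* Extend the input by $c_0$ to negative times. The function $q_{s,t}$ does not depend on age. It solves
$$\partial_s\log q_{s,t}=w(s)-\varphi(q_{s,t}),\qquad q_{t,t}=1,\qquad\varphi(q)=\frac\beta n\sum_{j=1}^n(1-q)^j.$$
We have $0\le\varphi\le\beta$, $\varphi(q)\le\beta/(nq)$ and $\beta-\varphi(q)\le\beta nq$. Hence
$$|\varphi(q)-\beta\mathbf 1_{\{nq\le1\}}|\le\beta e^{-|\log nq|}.$$
Also $\partial_s\log q_{s,t}\ge d-\beta>0$. Define $\varsigma(t)$ by $q_{\varsigma(t),t}=1/n$. Changing variables to $\log nq$ gives
$$\int_{-\infty}^t\big|\varphi(q_{s,t})-\beta\mathbf 1_{\{s\le\varsigma(t)\}}\big|\,ds\le\frac{2\beta}{d-\beta}.\tag{15}$$

Let $\theta(t)=\int_0^tw$. Integrating the survival equation and using (15), we find
$$\theta(t)-\theta(\varsigma(t))=\ell+O(1).\tag{16}$$
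Similarly, for $s\le\varsigma(t)$,
$$-\log q_{s,t}=\theta(t)-\theta(s)-\beta(\varsigma(t)-s)+O(1).$$
By Lemma 1(iii), $S(t)=\lim_{s\to-\infty}q_{s,t}/q_{s,0}$. Therefore
$$\int_0^ty=\theta(t)-\beta(\varsigma(t)-\varsigma(0))+O(1).\tag{17}$$

*Step 2: proof of (i).* Define $t_j$ by $\theta(t_j)=j\ell$ for $j\ge-1$, and put $\Delta_j=t_j-t_{j-1}-\ell/w^\star$. Since $w\ge d$, the sequence $(\Delta_j)$ is bounded, and (16) gives $\varsigma(t_j)=t_{j-1}+O(1)$. Also $|\Delta_0|=\Delta\ell$.

By (17) and $w^\star=\lambda^\star+\beta$, for $j\ge1$,
$$I_j:=\int_{t_{j-1}}^{t_j}(y-\lambda^\star)=-\lambda^\star\Delta_j-\beta\Delta_{j-1}+O(1).$$
Because $\lambda^\star<\beta$, the following series converges and telescopes:
$$\sum_{j\ge1}(-\lambda^\star/\beta)^{j-1}I_j=-\beta\Delta_0+O(1).$$
The right side depends on the input only through the $O(1)$ term. The left side is bounded in modulus both by $J\beta/(\beta-\lambda^\star)$ and by $\int_0^\infty|y-\lambda^\star|$. This proves (14).

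For $c\equiv c^\star$, (17) gives $\int_0^{t_j}(y-\lambda^\star)=-\beta\Delta_0+O(1)$ for all $j\ge1$. Apply Theorem 1 to monotone ramps from $c_0$ to $c^\star$, and pass to the limit by (2). This shows that $y-\lambda^\star$ has a constant sign, so the second bound is attained up to $O(1)$.

*Step 3: unstable roots.* Take $c\equiv c^\star$, write $q_r=q_{0,r}$, and let $\Phi$ be the generating function of $Z$ under $\nu^\star$. Quasi-stationarity reads $1-\Phi(1-q_r)=e^{-\lambda^\star r}$. Differentiate this, using $\dot q_r=-q_r(w^\star-\varphi(q_r))$, to get
$$g(r)=e^{\lambda^\star r}q_r\Phi'(1-q_r)=\frac{\lambda^\star}{w^\star-\varphi(q_r)}.$$
By (15) and (16), $g$ differs from $(\lambda^\star+\beta\mathbf 1_{\{r>\ell/w^\star\}})/w^\star$ by $O(1)$ in $L^1(0,\infty)$.

Let $\widehat g$ be the Laplace transform of $g$. For $s=w^\star\zeta/\ell$ with $\operatorname{Re}\zeta>0$,
$$\frac{(w^\star)^2\zeta}{\ell}\Big(\frac1k+\widehat g(s)\Big)=\lambda^\star+\beta e^{-\zeta}+O\Big(\frac{|\zeta|}{\ell}\Big(1+\frac1k\Big)\Big).$$
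The main term vanishes at $\zeta=\log(\beta/\lambda^\star)+i\pi$, which has positive real part. Apply Rouché's theorem on a small fixed disc around this point. When $\ell$ and $k\ell$ are large, $1/k+\widehat g$ has a zero $z$ with $\operatorname{Re}z>0$. The argument includes $1/k=0$, which proves (ii) because $\mathbb Ee^{-sT}=s\widehat g(s)$.

*Step 4: proof of (iii).* Here $B(\lambda^\star/2)=1+2(n+1)\beta/\lambda^\star$, so the first assertion is Theorem 2(II).

For the second, fix $n$, $k$ and the zero $z$ of Step 3. Constants may now depend on them. Suppose that $e=c-c^\star$ satisfies $e(0)\ne0$ and $\sup_t|e(t)|\le\varepsilon$. For small $\varepsilon$ the projection is inactive. By (8), the bounded function $f=\dot e$ solves
$$f+k\,g*f=-ke(0)-kG,\qquad G(t)=\int_0^tf(s)\,[g_t(s)-g(t-s)]\,ds.\tag{18}$$

Let $\delta_\varepsilon(r)\le1$ be the supremum of $|g_t(s)-g(t-s)|$ over $0\le t-s\le r$ and over all inputs within $\varepsilon$ of $c^\star$, started from $\nu_{c(0)}$. We claim that $\delta_\varepsilon(r)\to0$ as $\varepsilon\to0$, for each $r$. Apply (6), with the input extended by $c(0)$ to negative times. It gives
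$$\sup_s\|\varrho_s-\nu^\star\|\le C(e^{-\gamma L}+\varepsilon Le^{CL})\quad\text{for every }L.$$
Now $g_t(s)$ is a ratio of two probabilities for the process restarted from $\varrho_s$, and its denominator is at least $e^{-w_1r}$. The coupling used for (2) therefore proves the claim.

The function $1+k\widehat g$ is analytic in the right half-plane, and tends to $1$ at both ends of each vertical line there. Its zeros are countable, so we can choose $\omega\in(0,\operatorname{Re}z)$ such that it is bounded away from zero on $\operatorname{Re}s=\omega$.

Write $\|f\|_\omega=\|e^{-\omega t}f\|_{L^2(0,\infty)}$. Young's inequality gives $\|G\|_\omega\le\bar\delta_\varepsilon\|f\|_\omega$, where
$$\bar\delta_\varepsilon=\int_0^\infty e^{-\omega r}\delta_\varepsilon(r)\,dr\longrightarrow0.$$
Plancherel's theorem applied to (18) gives $\|f\|_\omega\le C(|e(0)|+\bar\delta_\varepsilon\|f\|_\omega)$. Hence $\|f\|_\omega\le C|e(0)|$ for small $\varepsilon$.

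Finally, evaluate the Laplace transform of (18) at $z$, where its left side vanishes:
$$\frac{|e(0)|}{|z|}=|\widehat G(z)|\le C\|G\|_\omega\le C\bar\delta_\varepsilon|e(0)|.$$
This is impossible for small $\varepsilon$. ∎

**Remark 2.** The static slope $\lambda'(c)$ equals one, so the timescale separation proposed in [1] reads $k\ll\gamma$. Theorem 2(I) shows that it is not necessary. Theorem 3(iii) shows that no fixed bound on $k/\gamma$ is sufficient.

The change at one half does not depend on the choice of controller. Above it, Corollary 1 makes $J$ arbitrarily small for small changes of target. Below it, (14) shows that on $\Sigma_n$ no policy improves on the open-loop step, in integrated error, by more than a constant.

## V. Certainty-equivalence feedback with the particle estimator

Run $N\ge2$ populations $\eta^1,\dots,\eta^N$ under the common input $c$. When one dies out, replace it by a copy of one of the others, chosen uniformly. Let $\mathcal X_t^N$ be their empirical measure. The *particle loop* is
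$$\dot c=k\,\Pi_{[0,c_1]}\big(c,\lambda^\star-\widehat y(t)\big),\qquad\widehat y(t)=\mathcal X_t^N(\kappa_{c(t)}).\tag{19}$$
Replacements occur at rate at most $Nw_1$, so this piecewise deterministic Markov process does not explode. In this section, $\varrho_t$ is the conditioned flow of the plant driven by the realised path of $c$.

**Theorem 4 (Placement with the particle sensor).** Let $\lambda^\star$ be feasible, and assume (I) or (II). There are $C,\gamma,\varpi>0$ such that, for all $N\ge2$, $t\ge0$ and deterministic initial conditions,
$$\mathbb E\big[|c(t)-c^\star|+\|\varrho_t-\nu^\star\|\big]\le CQ_0\,(e^{-\gamma t}+N^{-\varpi}),$$
where $Q_0=\max\{Q(\varrho_0),Q(\mathcal X_0^N)\}$.

The proof needs two lemmas. The first adapts the martingale method of [15] to a feedback input.

**Lemma 2.** Let $\bar c$ solve the ideal loop started from $(\mathcal X_0^N,c(0))$. Uniformly in the initial condition,
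$$\mathbb E|c(t)-\bar c(t)|\le Ce^{Ct}N^{-1/2}.$$

*Proof.* Let $\bar y$ be the ideal output, and fix $t$. Put
$$F=\kappa_{\bar c(t)}-\bar y(t)\mathbf 1_E,\qquad F_s(\eta)=\mathbb E^{\bar c}_{s,\eta}F(\eta_t).$$
These functions are deterministic and bounded, and $\mathcal X_0^N(F_0)=0$.

The function $F$ is constant on $\{Z\ge2\}$. Deleting an individual at time $s$ can therefore change $F(\eta_t)$ only if $K_{s,t}\le2$ and that individual has a descendant at time $t$. Hence $|RF_s|\le4\|F\|_\infty$.

The drift of $F_s(\eta_s^i)$ is
$$(c-\bar c)(s)\,RF_s(\eta_s^i)+\frac{\kappa_{c(s)}(\eta_s^i)}{N-1}\sum_{j\ne i}F_s(\eta_s^j).$$
Both the process and its drift are bounded, so its martingale part is bounded by $C(1+t)$. These martingales are purely discontinuous and have no common jumps, so they are orthogonal. Their average $M$ thus satisfies $\mathbb EM_t^2\le C(1+t)^2/N$.

With $\Gamma_s=e^{-\int_0^s\widehat y}$, averaging over $i$ gives
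$$d\big(\Gamma_s\mathcal X_s^N(F_s)\big)=\Gamma_s\big[O(|c-\bar c|+N^{-1})\,ds+dM_s\big].$$
Put $U(t)=\mathbb E|c(t)-\bar c(t)|$. Since $\Gamma_s\le1$ and $\Gamma_s/\Gamma_t\le e^{w_1(t-s)}$,
$$\mathbb E|\widehat y(t)-\bar y(t)|\le U(t)+C\int_0^te^{w_1(t-s)}U(s)\,ds+Ce^{Ct}N^{-1/2}.$$
The projections do not increase $|c-\bar c|$, so $U(t)\le k\int_0^t\mathbb E|\widehat y-\bar y|$. Gronwall's lemma, applied to $e^{-w_1t}U(t)$, concludes. ∎

The second lemma controls $Q_t^N=Q(\mathcal X_t^N)$. The use of a ratio of empirical moments comes from [10].

**Lemma 3.** For every $N\ge2$, $\ \mathbb E[Q_t^N/D_{0,t}]\le Q_0^N+Ce^{Ct}$.

*Proof.* Write $W_i=W(\eta^i)$, $A=\sum_iW_i$ and $Q=\sum_iW_i^2/A\le A$. Split each replacement into an extinction followed by a copy.

A death or removal changes one $W_i$ by some $\delta\ge-\chi$, and leaves $A+\delta\ge1$. The change in $Q$ is
$$\frac{(2W_i-Q)\delta+\delta^2}{A+\delta}\le\frac{(2W_i-Q)\delta}{A}+\frac{2(1+\chi)\delta^2}{A}.$$
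Before copying, $W_i$ has drift $-\lambda(c)W_i$. The linear terms and ageing therefore contribute $-\lambda(c)Q$ to the drift of $Q$. By (A2), the quadratic terms contribute at most $C$.

Now let $A$ and $Q$ be computed from the $N-1$ survivors of an extinction. The mean change caused by the copy is
$$\frac1{N-1}\sum_j\frac{W_j(W_j-Q)}{A+W_j}\le\frac1{N-1}\sum_j\frac{W_j(W_j-Q)}{A+Q}=0.$$
The inequality holds term by term. Thus $Q^N$ has drift at most $-\lambda(c)Q^N+C$. Multiply by $1/D_{0,t}$, localise, and apply Fatou's lemma. ∎

*Proof of Theorem 4.* The left side is bounded, so we may assume that $N$ is large.

*Step 1: uniform moments.* By the last assertion of Theorem 2, there is $L_0$ such that $D_{0,L_0}\le1/8$ along every ideal loop. Lemma 2 and the Markov property then give, for large $N$ and all $t$,
$$\mathbb E[D_{t,t+L_0}\mid\mathcal F_t]\le\tfrac14,$$
where $(\mathcal F_t)$ is the filtration of the particle loop. By Lemma 3 and the Cauchy–Schwarz inequality,
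$$\mathbb E\big[(Q_{t+L_0}^N)^{1/2}\mid\mathcal F_t\big]\le\tfrac12(Q_t^N+C)^{1/2}.$$
Likewise, (1) gives $\mathbb E[Q(\varrho_{t+L_0})\mid\mathcal F_t]\le\frac14Q(\varrho_t)+C$. Iterate these bounds, and use Lemma 3 and (1) at intermediate times. We obtain
$$\sup_t\mathbb E(Q_t^N)^{1/2}+\sup_t\mathbb EQ(\varrho_t)\le CQ_0.\tag{20}$$

*Step 2: the input.* Compare (19) on $[t-L,t]$ with the ideal loop restarted from $(\mathcal X^N_{t-L},c(t-L))$. Lemma 2, (10) and (20) give
$$\begin{aligned}\mathbb E|c(t)-c^\star|&\le Ce^{CL}N^{-1/2}+\mathbb E\min\{c_1,CQ_{t-L}^Ne^{-\gamma L}\}\\&\le Ce^{CL}N^{-1/2}+CQ_0e^{-\gamma L/2}.\end{aligned}$$
The choice $L=\min(t,\varepsilon\log N)$, with $\varepsilon$ small, proves the bound for $c$.

*Step 3: the state.* Inequality (6) holds for each realised input, and its left side is at most one. Take square roots, then use the Cauchy–Schwarz inequality and (20):
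$$\mathbb E\|\varrho_t-\nu^\star\|\le CQ_0^{1/2}\Big(e^{-\gamma L}+e^{CL}\int_{t-L}^t\mathbb E|c-c^\star|\Big)^{1/2}.$$
Insert Step 2, and take $L=\varepsilon'\min(t,\log N)$ with $\varepsilon'$ small. ∎

## VI. Numerical illustration: foot-and-mouth surveillance

The calibration of [1], [2] has Gamma lifetimes of shape $2$ and scale $4$ days, and Poisson offspring with $m=0.8208$. With $u_0=0$, it gives $\lambda_0=0.0235$ and $d=0.1100$ per day, so $\beta=0.0865$ per day. Also $\chi=m^{-1/2}\approx1.104$ and $b=m^2/4\approx0.168$, so $B(\lambda^\star/2)\approx1.104+0.410/\lambda^\star$.

The table lists the gains covered by Theorems 2 and 4, for any $c_1>c^\star$.

| Target $\lambda^\star$ (d⁻¹) | Condition | Guaranteed gains (d⁻¹) |
|---|---|---|
| 0.039 | (II) | $k<0.0033$ |
| 0.080 | (II) | $k<0.0085$ |
| any value $\ge0.087$ | (I) | all $k>0$ |

Under the hypotheses of [1], the transmission barrier $\Lambda$ defined there satisfies $\Lambda>d>\beta$. Every target at or above that barrier, here $0.140$ per day, thus falls under (I).

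For a supercritical outbreak with the same lifetimes and $m=2$, one finds $\lambda_0\approx-0.1036$ and $\beta\approx0.1374$ per day. Any feasible target above $0.138$ per day is then placed with any gain.

## VII. Conclusions and Prospects

Under age-independent removal, the extinction hazard responds to the input applied at the time of the most recent common ancestor. This law yields global placement of the Yaglom equilibrium for subcritical and supercritical plants, with an exact sensor or a particle sensor. Integral feedback works at every gain when the target exceeds half the maximal killing rate. Below that ratio, rare large broods can make the plant non-minimum phase and limit every controller.

The results have three restrictions. First, the time-varying part of the removal is independent of age. An age-dependent channel would weight the kernel in (8) by the actuator value at the age of the ancestor, and the kernel need not remain monotone. Second, the threshold is sharp over the class of plants. A particular plant may tolerate all gains below it, and we have not treated the case of equality. Third, the exponent $\varpi$ is not optimised.

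It remains open whether the closed-loop error has order $N^{-1/2}$, and whether the unstable loops of Theorem 3 approach periodic culling cycles.
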